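# A Short Proof of the Approximation Rates for Shallow Sinusoidal, ReLU and Gated Networks on Periodic Lipschitz Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theoretical result of Wu, Feng and Xue (IJCAI 2022) compares three kinds of networks with one hidden layer of $m$ units. The target is a periodic function of $d$ variables that is Lipschitz of order $\eta$ in $L^p$, $1\le p\le\infty$. Sinusoidal networks achieve error $\mathcal O(m^{-\eta/d})$, and ReLU networks achieve $\mathcal O(m^{-\eta/(d+1)})$. Gated networks achieve $\mathcal O(m^{-\eta/d})$ when the gates are free or a fixed positive fraction of the units is sinusoidal. We give a short, self-contained proof of all three rates, for every $d$, $p$ and $\eta$. Its main step turns a whole trigonometric polynomial into a ReLU network by summing its integer dilates, which all have the same norm. This yields bounds by the modulus of continuity with no remainder terms, although their numerical constants are larger than those printed by Wu et al.

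## 1 Introduction

The networks of [Wu *et al.*, 2022] give each hidden unit a gate that selects either a sinusoid or a ReLU. The main result of that paper, made precise in its Corollary 1, consists of three upper bounds for periodic Lipschitz targets. Sinusoidal networks have rate $m^{-\eta/d}$, ReLU networks have rate $m^{-\eta/(d+1)}$, and gated networks with enough sinusoids keep the first rate.

The first and third bounds come from Jackson's theorem. The difficulty lies in the second. One can approximate the target by a trigonometric polynomial and replace each sinusoid by a broken line. But if the replacement errors are estimated one at a time, the bound involves the sum of the absolute values of the coefficients, which can be far larger than the $L^p$ norm of the polynomial.

We replace all the sinusoids of a polynomial $U$ at once, by forming

$$P_qU(x)=\sum_{j\in 1+q\mathbb Z}\frac{U(jx)}{j^2},\qquad q=2,3,\dots \tag{1}$$

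On a period cube, this function is exactly a finite ReLU network. The term $j=1$ is $U$ itself, and every dilate $U(j\,\cdot)$ has the same norm as $U$. The triangle inequality therefore gives relative error $\mathcal O(q^{-2})$ in every $L^p$, however many terms $U$ has.

This note contributes the following.

- It proves the three rates in full, using only Plancherel's theorem, Minkowski's inequality and elementary facts about Fourier series.
- It handles all $1\le p\le\infty$ by one argument, with no estimate on the size of any Fourier coefficient.
- It replaces the intermediate inequalities of Wu et al. by inequalities without remainders. Some replacement is necessary: their ReLU remainder is too large to give the stated rate, and their gated inequality fails as printed (Section 5).

## 2 Related Work

One line of work passes from trigonometric polynomials to networks, as in [Mhaskar and Micchelli, 1995] and [Suzuki, 1998]. Suzuki smooths the target with the Fejér–Korovkin kernel and then replaces the sinusoids individually. The proceedings text of [Wu *et al.*, 2022] contains no proofs, but its bounds have the form that this method produces.

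A second line obtains the stronger ReLU exponent $\eta/d$ in restricted ranges of $p$, with heavier tools. [Petrushev, 1998] treats $p=2$. [Yang and Zhou, 2023] treat $p=\infty$ through spherical harmonics and the approximation of zonoids. [Mao *et al.*, 2024] treat Sobolev spaces with $p\ge2$ through the Radon transform and a theorem resting on discrepancy theory, and leave $p<2$ open. For $1\le p<2$ and one derivative, [Li *et al.*, 2026] obtain the exponent $(d+2)/(2(d+1)^2)$ through spectral Barron spaces. This is smaller than the exponent $1/(d+1)$ needed here.

The closest precedent for (1) comes from the study of bases. Triangle-wave analogues of the trigonometric system were developed by [Daubechies *et al.*, 2022; Schneider and Vybíral, 2023] and applied to deep networks by [Schneider *et al.*, 2025]. [Kulbatov *et al.*, 2025] show that they are bases of $L^p$, $1<p<\infty$, by writing the change of basis as a sum of isometric dilations. That device also appears in [Binding *et al.*, 2006]. Up to normalization and signs, the operator of Kulbatov et al. is $P_2$. What we add is the use of a variable $q$, matched to the frequency scale, to obtain the shallow rate. The dyadic telescoping that we use is standard. Lemma 2 below is classical, in the manner of [Bohman, 1960; Yudin, 1976], and we include its proof for completeness.

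## 3 Converting Sinusoids into ReLU Units

### 3.1 Gated Networks

Fix $d\ge1$ and let $Q=[-\pi,\pi]^d$. Write $t_+=\max(t,0)$. A shallow network whose gates select $m_h$ sinusoids and $m_l$ ReLUs computes

$$g(x)=\sum_{\nu=1}^{m_h}a_\nu\sin(w_\nu\cdot x+b_\nu)+\sum_{\nu=m_h+1}^{m_h+m_l}a_\nu\,(w_\nu\cdot x+b_\nu)_+ ,$$

where $a_\nu,b_\nu\in\mathbb R$ and $w_\nu\in\mathbb R^d$. Let $\mathcal{NN}(m_h,m_l)$ be the set of these functions. A constant costs one unit of either kind, and unused units receive the weight $a_\nu=0$.

For an integer $N\ge1$, let $\mathcal T_N$ be the space of real trigonometric polynomials

$$U(x)=\sum_{k\in\mathbb Z^d,\ |k|_\infty<N}\operatorname{Re}\big(c_ke^{ik\cdot x}\big),\qquad c_k\in\mathbb C. \tag{2}$$

Each summand is one sinusoidal unit, so $\mathcal T_N\subset\mathcal{NN}((2N-1)^d,0)$. The space $\mathcal T_1$ consists of the constants.

### 3.2 Sums of Dilates

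**Lemma 1** (Exact Conversion). *Let $U\in\mathcal T_N$ and let $q\ge2$ be an integer. On $Q$, the function $P_qU$ equals a ReLU network with at most $qdN(2N)^d$ units.*

*Proof.* Substituting (2) into (1) gives

$$P_qU(x)=\sum_{|k|_\infty<N}\operatorname{Re}\big(c_k\,h(k\cdot x)\big),\qquad h(t)=\sum_{j\in1+q\mathbb Z}\frac{e^{ijt}}{j^2}.$$

We claim that the continuous function $h$ is piecewise linear with knots in $(2\pi/q)\mathbb Z$. The periodic function $B(t)=\sum_{j\ne0}j^{-2}e^{ijt}$ equals $\frac12(t-\pi)^2-\frac{\pi^2}{6}$ on $[0,2\pi]$. Comparing Fourier coefficients shows that

$$h(t)=\frac1q\sum_{s=0}^{q-1}e^{2\pi is/q}\,B\Big(t-\frac{2\pi s}{q}\Big).$$

Between consecutive knots, each translate of $B$ is a quadratic with leading term $t^2/2$. These terms cancel because the $q$-th roots of unity sum to zero. This proves the claim.

As $x$ ranges over $Q$, the number $t=k\cdot x$ ranges over an interval of length $2\pi|k|_1$, which has at most $q|k|_1$ interior knots. On that interval, $\operatorname{Re}(c_kh(t))$ takes one ReLU for its initial value, one for its initial slope and one for each interior knot. This is at most $qd(N-1)+2\le qdN$ units. There are fewer than $(2N)^d$ values of $k$. ∎

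## 4 Theoretical Framework

The proof needs two estimates: one for passing from the target to $\mathcal T_N$, and one for applying $P_q$. We establish these first, and then treat sinusoidal, ReLU and gated networks in turn.

### 4.1 Approximation by Polynomials and Their Dilates

**Definition 1** (Notation). Let $\Psi$ be the space of real functions on $\mathbb R^d$ that are $2\pi$-periodic in each variable and are $p$-integrable on $Q$ (if $1\le p<\infty$) or continuous (if $p=\infty$). Write $\|\cdot\|$ for the $L^p$ norm on $Q$ with normalized Lebesgue measure. For $f\in\Psi$, set

$$E_f(m_h,m_l)=\inf_{g\in\mathcal{NN}(m_h,m_l)}\|f-g\|.$$

Throughout, $A=1+\pi\sqrt d$.

**Definition 2** (Modulus of Continuity). With $|\cdot|$ the Euclidean norm, let

$$\omega(f,\delta)=\sup_{|\Delta|\le\delta}\|f(\cdot+\Delta)-f\|.$$

The class $Lip_C^\eta$ consists of those $f\in\Psi$ with $\omega(f,\delta)\le C\delta^\eta$ for all $\delta>0$.

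Cutting a shift into equal steps gives

$$\omega(f,r\delta)\le\lceil r\rceil\,\omega(f,\delta)\qquad(r\ge0). \tag{3}$$

**Lemma 2** (Jackson's Inequality). *For $f\in\Psi$ and each integer $N\ge1$, there is $T_N\in\mathcal T_N$ with $\|f-T_N\|\le A\,\omega(f,1/N)$.*

*Proof.* Let $\varphi(\xi)=\sqrt2\cos\pi\xi$ for $|\xi|\le\frac12$, and $\varphi=0$ elsewhere. Let $\kappa=|\hat\varphi|^2$, where $\hat\varphi$ is the unitary Fourier transform. Since $\varphi$ is absolutely continuous, Plancherel's theorem gives

$$\int\kappa=\int\varphi^2=1,\qquad \int t^2\kappa(t)\,dt=\int(\varphi')^2=\pi^2,$$

$$\int e^{-ist}\kappa(t)\,dt=\int\varphi(\xi-s)\varphi(\xi)\,d\xi=0\qquad(|s|\ge1).$$

Let $Z$ have $d$ independent coordinates with density $\kappa$, and put $T_N(x)=\mathbb E f(x-Z/N)$. Its $k$-th Fourier coefficient is that of $f$ multiplied by $\mathbb E e^{-ik\cdot Z/N}$, which vanishes when $|k|_\infty\ge N$. Hence $T_N\in\mathcal T_N$. By Minkowski's inequality and (3),

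$$\|f-T_N\|\le\mathbb E\,\omega(f,|Z|/N)\le(1+\mathbb E|Z|)\,\omega(f,1/N).$$

Finally, $\mathbb E|Z|\le(\mathbb E|Z|^2)^{1/2}=\pi\sqrt d$. ∎

**Lemma 3** (Conversion Error). *For $U\in\mathcal T_N$ and an integer $q\ge2$,*

$$\|P_qU-U\|\le\frac{\pi^2}{3(q-1)^2}\,\|U\|.$$

*Proof.* By periodicity, $\|U(j\,\cdot)\|=\|U\|$ for every nonzero integer $j$. Hence the left side is at most $\|U\|\sum_{s\ne0}(1+sq)^{-2}$. Now use $|1+sq|\ge|s|(q-1)$ and $\sum_{s\neq0}s^{-2}=\pi^2/3$. ∎

### 4.2 Approximation by Shallow Networks

**Theorem 1** (Bound for Sinusoidal Networks). *For $f\in\Psi$ and $m\ge1$,*

$$E_f(m,0)\le A\,\omega\big(f,3m^{-1/d}\big).$$

*Proof.* Let $n$ be the largest positive integer with $(2n-1)^d\le m$. Then $T_n\in\mathcal{NN}(m,0)$ and $m^{1/d}<2n+1\le3n$. Apply Lemma 2. ∎

**Theorem 2** (Bound for ReLU Networks). *For $f\in\Psi$ and $m\ge1$,*

$$E_f(0,m)\le21A\,\omega\big(f,8m^{-1/(d+1)}\big).$$

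*Proof.* Let $n$ be the smallest of $1,2,4,\dots$ with $8n>m^{1/(d+1)}$, and put $\varepsilon=A\,\omega(f,1/n)$. It suffices to reach error $21\varepsilon$ with $m$ units. If $n=1$, the constant $T_1$ does this. Otherwise, minimality gives $(4n)^{d+1}\le m$.

Let $N$ run over $2,4,\dots,n$, and define

$$U_N=T_N-T_{N/2},\qquad q_N=1+\frac nN,\qquad g=T_1+\sum_NP_{q_N}U_N .$$

*Width.* We have $q_NN\le2n$. By Lemma 1, $g$ equals on $Q$ a ReLU network whose width is at most

$$1+2dn\sum_N(2N)^d\le4dn(2n)^d\le(4n)^{d+1}\le m.$$

*Error.* Lemma 2 and (3) give $\|f-T_N\|\le(n/N)\varepsilon$ and $\|f-T_{N/2}\|\le2(n/N)\varepsilon$. Thus $\|U_N\|\le3(n/N)\varepsilon$. Since $T_n=T_1+\sum_NU_N$, Lemma 3 yields

$$\|f-g\|\le\varepsilon+\sum_N\frac{\pi^2}{3}\Big(\frac Nn\Big)^2\cdot\frac{3n}{N}\,\varepsilon\le(1+2\pi^2)\,\varepsilon\le21\varepsilon .\qquad∎$$

**Theorem 3** (Bound for Gated Networks). *Let $f\in\Psi$ and $m=m_h+m_l\ge1$. For every such split,*

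$$E_f(m_h,m_l)\le21A\,\omega\bigg(f,\frac{8}{\max\{m_h^{1/d},\,m_l^{1/(d+1)}\}}\bigg).$$

*If $m_h\ge\theta m$ for some $0<\theta\le1$, then also*

$$E_f(m_h,m_l)\le A\,\omega\big(f,3(\theta m)^{-1/d}\big).$$

*Proof.* Give zero weight to all units of one kind, and apply Theorem 1 or Theorem 2 to the others. ∎

Substituting $\omega(f,\delta)\le C\delta^\eta$ gives the main result of Wu et al.

**Corollary 1** (Lipschitz Rates). *Let $d\ge1$, $1\le p\le\infty$, $C,\eta>0$ and $0<\theta\le1$. For every $f\in Lip_C^\eta$ and $m\ge1$,*

$$\begin{aligned}
E_f(m,0)&\le3^\eta AC\;m^{-\eta/d},\\
E_f(0,m)&\le21\cdot8^\eta AC\;m^{-\eta/(d+1)},\\
E_f(m_h,m-m_h)&\le3^\eta\theta^{-\eta/d}AC\;m^{-\eta/d}\qquad(\theta m\le m_h\le m).
\end{aligned}$$

*If the infimum also ranges over the gates, the third bound holds with $\theta=1$.*

The condition $m_h\ge\theta m$ makes precise the proviso that Wu et al. place directly after their Corollary 1, namely that sinusoids should not be much scarcer than the other units.

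## 5 Comparison with the Original Statements

### 5.1 The Rates

Corollary 1 has the same three exponents, function classes and range of $p$ as Corollary 1 of [Wu *et al.*, 2022]. That paper writes the infimum over networks before the supremum over targets. The network must be allowed to depend on the target, as it does here: $Lip_C^\eta$ contains every constant, so the literal expression is infinite.

The ratio of the ReLU rate to the gated rate is $m^{\eta/(d(d+1))}=\mathcal O(m^{\eta/d^2})$, the factor announced by Wu et al. In both papers, this is a ratio of upper bounds, and neither proves a lower bound. It should not be read as a separation between the architectures. For $p=\infty$, for example, ReLU networks also attain the exponent $\eta/d$ [Yang and Zhou, 2023].

### 5.2 The Intermediate Inequalities

Our Theorems 1–3 replace the three theorems with the same numbers in Wu et al. We do not recover their leading constant $D=1+\frac{\pi^2}{2}\sqrt d$ at their stated widths.

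*Sinusoidal networks.* Their leading term is $D\omega_m$, where $\omega_m=\omega\big(f,1/((m+1)^{1/d}+1)\big)$. The integer $n$ in our Theorem 1 satisfies $(m+1)^{1/d}+1\le2n+2\le4n$. We therefore obtain $4A\omega_m\le3D\omega_m$. The same bound holds for networks with free gates, with no remainder.

*ReLU networks.* At width $m=4\sigma\lambda(\lambda+1)^d$, their bound is $D\,\omega(f,1/(\lambda+2))+\Phi$. For finite $p$, the remainder $\Phi$ has order $\|f\|\sigma^{-2/p}$. Balancing the two terms gives only the exponent $\eta/(d+1+\eta p/2)$. For $p=\infty$, the remainder does not decay. Our Theorem 2 has a larger leading constant but no remainder, and so it gives the stated exponent $\eta/(d+1)$.

*Gated networks.* Their bound $D\omega_m+\Theta$ cannot hold for every split as printed. Take $d=2$, $p=1$, $m_l=3$ and $f\equiv1$. Then $\omega_m=0$, and their equation (24) gives

$$\Theta=\frac{8\sqrt2}{\pi}\Big(1-\frac{4\pi}{3\sqrt3}\Big)<0 .$$

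Our Theorem 3 gives a valid bound for every split. It does not assert the exponent $\eta/d$ when $m_h=o(m)$ is prescribed.

The separate statements of Wu et al. on deep compositional networks are not treated here.

## 6 Conclusion

The three shallow approximation rates of Wu et al. for periodic Lipschitz targets follow from Jackson's inequality and the operator (1). That operator turns a trigonometric polynomial into a ReLU network with relative error $\mathcal O(q^{-2})$ in every $L^p$. Choosing $q=1+n/N$ at frequency scale $N$ reduces both the width and the error to geometric series.
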